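# A SHORT PROOF OF THE LOCAL BAHADUR REPRESENTATION FOR NONPARAMETRIC REGRESSION QUANTILES

Claude

*Autonomous unpublished manuscript*

> Consider i.i.d. observations from the model $Y=\theta(X)+\varepsilon$, in which $\varepsilon$ is independent of the $d$-dimensional regressor $X$ and has $\alpha$th quantile 0. Suppose that $\theta$ has Hölder smoothness of order $p$ at the origin, that the density of $X$ is positive and continuous there, and that the density of $\varepsilon$ is positive and Hölder continuous near 0. Chaudhuri (1991) obtained an almost sure Bahadur representation for the local polynomial quantile estimate at the origin with bandwidth of order $n^{-1/(2p+d)}$. We give a short proof of his theorem, with the same remainder rates. A single convexity inequality bounds the remainder in terms of the subgradient at one lattice point, and Bernstein's inequality controls the lattice points. No uniform approximation of the subgradient or preliminary rate of convergence is needed. His two theorems on rates of convergence follow as corollaries.

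**1. Introduction.** Let $(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d., with $X_i\in R^d$ and

$$Y_i=\theta(X_i)+\varepsilon_i ,$$

where $\theta$ is the conditional $\alpha$th quantile function and $0<\alpha<1$. Chaudhuri (1991) estimated $\theta$ and its derivatives at a point by fitting a polynomial locally under the loss

$$H_\alpha(y)=|y|+(2\alpha-1)y$$

of Koenker and Bassett (1978). His central result, Theorem 3.3 of that paper, is a representation in the spirit of Bahadur (1966). It writes the error of the fitted coefficients as a local average plus a remainder of explicit almost sure order. From it he deduced that the estimate attains the optimal pointwise rate of Stone (1980).

The difficulty in such a theorem is that the subgradient of the criterion is a discontinuous random function, which apparently has to be linearized at a random point. Chaudhuri used the fact that some solution interpolates a subset of the observations, and took union bounds over all such subsets. He did this twice, first for a rate of convergence and then for the representation. His result has been extended in several directions [Hong (2003), Kong, Linton and Xia (2010), Guerre and Sabbah (2012), Lee, Song and Whang (2015)]. The last two papers combine convexity with a maximal inequality under bracketing entropy.

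The convexity arguments of Pollard (1991) and Hjort and Pollard (1993) are much shorter, but as they stand they show only that the remainder is negligible in probability. The work closest to ours is that of Niemiro (1992) on parametric convex $M$-estimates [see also Bose (1998)]. He obtained almost sure rates by linearizing the subgradient on a grid, extending the linearization to a whole ball, and then locating the minimizer.

The observation of this paper is that the extension from the grid to the ball can be omitted. In suitable coordinates, let $\hat t$ be the estimation error, $L$ its linear approximation, and $e(t)$ the error made in linearizing the subgradient at $t$. Convexity gives, in two lines,

$$|\hat t-L|\le |2t-\hat t-L|+2|e(t)|\qquad\text{for every } t. \tag{1.1}$$

Since $t$ is at our disposal, we may take it to be a lattice point. The behavior of $e$ between lattice points, and in particular at $\hat t$, never enters. The only probabilistic estimate then needed is Bernstein's inequality at nonrandom points.

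**2. Description of the model and the estimates.** Throughout, $\varepsilon_i$ is independent of $X_i$, and its distribution function $F$ satisfies $F(0)=\alpha$. For a multi-index $u=(u_1,\dots,u_d)$, put $[u]=u_1+\dots+u_d$, and give $u!$, $x^u$ and $D^u$ their usual meanings. The Euclidean norm and inner product are written $|\cdot|$ and $\langle\cdot,\cdot\rangle$.

Fix an open neighborhood $V$ of $0\in R^d$, an integer $k\ge0$, and numbers $c>0$ and $0<\gamma\le1$. The class $\Theta=\Theta(c,k,\gamma)$ consists of the $k$ times continuously differentiable functions $\theta$ on $V$ for which

$$|D^u\theta(x)-D^u\theta(0)|\le c|x|^\gamma,\qquad x\in V,\ [u]=k .$$

Put $p=k+\gamma$. For a fixed $a>0$, let $\delta_n=an^{-1/(2p+d)}$ and $C_n=[-\delta_n,\delta_n]^d$, with $n$ so large that $C_n\subseteq V$. Write

$$S_n=\{i\le n:X_i\in C_n\},\qquad N_n=\#(S_n),\qquad \mu_n=EN_n .$$

*Construction of the estimates.* Let $A=\{u:[u]\le k\}$ and $s=\#(A)$. Define vectors in $R^s$ by

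$$\xi_i=\big(\delta_n^{-[u]}X_i^u\big)_{u\in A}\,I(X_i\in C_n),\qquad \beta_n=\big(\delta_n^{[u]}D^u\theta(0)/u!\big)_{u\in A}.$$

For $i\in S_n$, the vector $\xi_i$ is Chaudhuri's $X_i(\delta_n,A)$, and $\langle\beta_n,\xi_i\rangle=\theta^*(X_i)$, where $\theta^*$ is the Taylor polynomial of $\theta$ of order $k$ at 0. Let $\hat\beta_n$ be any measurably chosen minimizer over $\beta\in R^s$ of

$$\sum_{i\in S_n}H_\alpha\big(Y_i-\langle\beta,\xi_i\rangle\big). \tag{2.1}$$

The minimum is attained because (2.1) is a continuous coercive function of the vector of fitted values, which ranges over a linear space. For $[u]=m\le k$, the estimate of $T(\theta)=D^u\theta(0)$ is $\hat T_n=u!\,\delta_n^{-m}\hat\beta_{n,u}$.

*Constants, and thresholds implicit in the phrase "for large $n$," may depend on $\alpha,a,c,k,\gamma,d,V$ and the laws of $X_1$ and $\varepsilon_1$. They never depend on $\theta\in\Theta$.* The constant $K$ may change from one appearance to the next, while subscripted constants stay fixed.

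**3. Main theorems.** We use the following conditions, all of which are implied by the hypotheses of Theorem 3.3 of Chaudhuri (1991).

CONDITION 3.1. On $V$, the law of $X_1$ has a density $w$ that is continuous at 0, with $w(0)>0$.

CONDITION 3.2. Near 0, $F$ has a density $f$ that is continuous at 0, with $f(0)>0$. Thus

$$\omega(h)=\sup_{|y|\le h}|f(y)-f(0)|\to0\qquad\text{as } h\downarrow0 .$$

CONDITION 3.3. For some $0<\eta\le1$, $\omega(h)=O(h^\eta)$ as $h\downarrow0$.

Let $Q_n=E(\xi_1\xi_1^{\mathrm T}\mid X_1\in C_n)$. Under Condition 3.1, $w(\delta_nx)\to w(0)$ uniformly on $[-1,1]^d$. A change of variables therefore gives

$$\mu_n\sim(2a)^dw(0)\,n^{2p/(2p+d)},\qquad Q_n\to Q=\Big(2^{-d}\int_{[-1,1]^d}x^ux^v\,dx\Big)_{u,v\in A}. \tag{3.1}$$

The matrix $Q$ is positive definite, being the Gram matrix of linearly independent monomials.

Next put $b_i=\theta^*(X_i)-\theta(X_i)$ for $i\in S_n$ and $b_i=0$ otherwise. By Taylor's formula, for each $x\in C_n$ there is a $\tau\in[0,1]$ such that

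$$\theta(x)-\theta^*(x)=\sum_{[u]=k}\{D^u\theta(\tau x)-D^u\theta(0)\}\,x^u/u! .$$

Hence

$$|b_i|\le K\delta_n^p. \tag{3.2}$$

Define the linear term $\Lambda_n$ and the remainder $R_n$ by

$$\Lambda_n=[N_nf(0)Q_n]^{-1}\sum_{i\in S_n}\xi_i\big[\alpha-I(Y_i\le\theta^*(X_i))\big],\qquad \hat\beta_n-\beta_n=\Lambda_n+R_n,$$

with $\Lambda_n=0$ if $N_n=0$. Finally, set

$$\lambda_n=n^{-p/(2p+d)}\sqrt{\log n}.$$

THEOREM 3.1. *Suppose that Conditions 3.1 and 3.2 hold. There are constants $K_0$ and $n_0$ such that, for every $n\ge n_0$ and $\theta\in\Theta$, on an event of $P_\theta$-probability at least $1-n^{-2}$,*

$$|\Lambda_n|\le K_0\lambda_n\qquad\text{and}\qquad|R_n|\le K_0\lambda_n\big\{\lambda_n^{1/2}+\omega(K_0\lambda_n)\big\}$$

*simultaneously for all minimizers of* (2.1).

Chaudhuri's representation is the Hölder case of this bound.

THEOREM 3.2 [Theorem 3.3 of Chaudhuri (1991)]. *Suppose that Conditions 3.1–3.3 hold and that $\theta\in\Theta$. Then $\hat\beta_n-\beta_n=\Lambda_n+R_n$, where, almost surely as $n\to\infty$,*

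$$\text{(i)}\quad R_n=O\big([\log n]^{(1+\eta)/2}\,n^{-p(1+\eta)/(2p+d)}\big)\qquad\text{if } 0<\eta<1/2,$$

$$\text{(ii)}\quad R_n=O\big([\log n]^{3/4}\,n^{-3p/\{2(2p+d)\}}\big)\qquad\text{if } 1/2\le\eta\le1 .$$

**4. Some consequences for rates of convergence.** Let $r=(p-m)/(2p+d)$. Both results of this section use the inequality

$$|\hat T_n-T(\theta)|\le u!\,\delta_n^{-m}\big(|\Lambda_n|+|R_n|\big). \tag{4.1}$$

PROPOSITION 4.1 [Theorem 3.2 of Chaudhuri (1991)]. *If Conditions 3.1 and 3.2 hold and $\theta\in\Theta$, then $\hat T_n-T(\theta)=O(n^{-r}\sqrt{\log n})$ almost surely.*

PROOF. By Theorem 3.1 and the Borel–Cantelli lemma, $|\Lambda_n|+|R_n|=O(\lambda_n)$ almost surely. Now use (4.1) and $\delta_n^{-m}\lambda_n=a^{-m}n^{-r}\sqrt{\log n}$. □

PROPOSITION 4.2 [Theorem 3.4 of Chaudhuri (1991)]. *If Conditions 3.1–3.3 hold, then*

$$\lim_{x\to\infty}\limsup_n\,\sup_{\theta\in\Theta}P_\theta\big(|\hat T_n-T(\theta)|>xn^{-r}\big)=0 .$$

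PROOF. By Theorem 3.1, $|R_n|\le K\lambda_n^{1+\min(\eta,1/2)}=o(\delta_n^p)$ outside an event of probability at most $n^{-2}$. In view of (4.1), it remains to show that $\Lambda_n=O_P(\delta_n^p)$ uniformly in $\theta$.

When $N_n>0$, we have $\Lambda_n=[N_nf(0)Q_n]^{-1}\sum_{i\le n}W_i$, where the vectors $W_i=\xi_i[\alpha-I(\varepsilon_i\le b_i)]$ are i.i.d. They satisfy $nE|W_1|^2\le s\mu_n$ and, by (3.2),

$$n|EW_1|=n\big|E\{\xi_1[F(0)-F(b_1)]\}\big|\le K\mu_n\delta_n^p .$$

Hence, by (3.1),

$$E\Big|\mu_n^{-1}\sum_{i\le n}W_i\Big|^2\le s\mu_n^{-1}+K\delta_n^{2p}\le K\delta_n^{2p}.$$

The ratio $N_n/\mu_n$ has mean 1 and variance at most $1/\mu_n$, and $Q_n^{-1}$ is bounded. Chebyshev's inequality finishes the proof. □

**5. Discussion and remarks.** 1. The proof in Section 6 uses no lemma from Chaudhuri (1991). It does without the Koenker–Bassett description of the solutions, the general position of the design points, the lower bound on the expected subgradient, the preliminary rate, and the conditioning on interpolated observations. His uniqueness result (Theorem 3.1 of that paper) is neither needed nor reproved, since our bound covers every minimizer.

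2. Applying an exponential inequality on a grid goes back to Bahadur (1966). Using convexity around the linear term, so that consistency needs no separate proof, is the method of Pollard (1991), Niemiro (1992) and Hjort and Pollard (1993). The step from $\langle x,y\rangle\ge0$ to $|x-y|\le|x+y|$, which gives (1.1), is the device by which Minty (1962) related monotone operators to nonexpansive maps. The contribution claimed here is the use of (1.1) at a lattice point, which we have not seen in earlier proofs of Bahadur representations.

3. Niemiro's (1992) theorem concerns a criterion that does not change with $n$, but his method is the natural one for comparison. It has a pointwise estimate, a triangulation argument that carries the estimate from the grid to a ball, and an examination of radial derivatives on a sphere. Our Step 2 below corresponds to the first of these. The other two are replaced by Proposition 6.1. In the same way, no counterpart of the entropy bounds of Guerre and Sabbah (2012) or Lee, Song and Whang (2015) is required. Those papers prove uniformity in the location and the quantile level, which is not claimed here.

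4. In Remark 5 of his Section 5, Chaudhuri notes that slower remainder rates can be obtained under weaker assumptions on $f$, at the price of a more laborious argument. Theorem 3.1 allows any modulus of continuity at 0 with no extra work.

**6. Proofs of the main theorems.** We begin with Bernstein's inequality and the form in which it will be applied.

FACT 6.1 [Bernstein's inequality; see Pollard (1984), page 193]. If $U_1,\dots,U_n$ are independent real random variables with $EU_i=0$, $|U_i|\le b$ and $\sum EU_i^2\le v$, then for $y>0$,

$$P\Big(\Big|\sum U_i\Big|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2v+2by/3}\Big).$$

FACT 6.2. Assume Condition 3.1. For each $B>0$ there is a constant $K_B$ such that the following holds for large $n$. If $\sigma\ge\lambda_n$ and $W_1,\dots,W_n$ are i.i.d. vectors of dimension at most $s$, with $|W_1|\le B$ and $nE|W_1|^2\le B\sigma^2\mu_n$, then

$$P\Big(\Big|\mu_n^{-1}\sum_{i\le n}(W_i-EW_i)\Big|>K_B\,\sigma\lambda_n\Big)\le2s\,n^{-s-3}.$$

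To see this, apply Fact 6.1 to each coordinate with $b=2B$, $v=B\sigma^2\mu_n$ and $y=\kappa\sigma\lambda_n\mu_n$, where $\kappa\ge1$. Since $\lambda_n\le\sigma$, we have $2v+2by/3\le4B\kappa\sigma^2\mu_n$. The resulting bound is thus at most $2\exp\{-\kappa\mu_n\lambda_n^2/(4B)\}$. By (3.1), $\mu_n\lambda_n^2/\log n$ has a positive limit, so the bound is at most $2n^{-s-3}$ for a large enough constant $\kappa$. Take $K_B=\kappa\sqrt s$.

The key step is deterministic.

PROPOSITION 6.1. *Let $G:R^s\to R^s$ be any map, let $\hat t,L\in R^s$ and $\rho>0$, and put $e(t)=G(t)-(t-L)$. Suppose that*

(a) *$\langle G(t),t-\hat t\rangle\ge0$ for all $t$;*

(b) *every $y$ with $|y-L|=3\rho$ is within distance $\rho$ of some $t$ with $|e(t)|\le\rho$.*

*Then $|\hat t-L|<6\rho$.*

PROOF. By (a), $|(t-\hat t)-G(t)|\le|(t-\hat t)+G(t)|$. On substituting $G(t)=t-L+e(t)$, this reads

$$|L-\hat t-e(t)|\le|2t-\hat t-L+e(t)|,$$

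and (1.1) follows by the triangle inequality.

Suppose that $\ell=|\hat t-L|\ge6\rho$. Let $y=L+3\rho(\hat t-L)/\ell$, so that $|2y-\hat t-L|=\ell-6\rho$. At the point $t$ supplied by (b), inequality (1.1) gives $\ell\le(\ell-6\rho)+2\rho+2\rho$, which is false. □

PROOF OF THEOREM 3.1. Let $n$ be large and $\theta\in\Theta$. We verify (a) in Step 1 and (b) in Steps 2 and 3.

*Step 1: The subgradient.* Let $M$ be the symmetric positive definite square root of $f(0)Q_n$. By (3.1), $M^{-1}$ is bounded in $n$. Put $Z_i=M^{-1}\xi_i$. Then, with $\mathrm{Id}$ the identity matrix,

$$|Z_i|\le K\,I(X_i\in C_n),\qquad nf(0)\,E(Z_1Z_1^{\mathrm T})=\mu_n\,\mathrm{Id}. \tag{6.1}$$

For $\beta=\beta_n+M^{-1}t$ and $i\in S_n$, the residual $Y_i-\langle\beta,\xi_i\rangle$ equals $\varepsilon_i-b_i-\langle Z_i,t\rangle$. Define

$$G(t)=\mu_n^{-1}\sum_{i\le n}Z_i\big[I(\varepsilon_i\le b_i+\langle Z_i,t\rangle)-\alpha\big],\qquad L=-G(0),\qquad\hat t=M(\hat\beta_n-\beta_n).$$

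The convex function $z\mapsto H_\alpha(y-z)$ has right derivative $2[I(y\le z)-\alpha]$. Hence $2\mu_nG(t)$ is a subgradient of the criterion (2.1), regarded as a function $\Phi$ of $t$. Since $\hat t$ minimizes $\Phi$,

$$0\ge\Phi(\hat t)-\Phi(t)\ge2\mu_n\langle G(t),\hat t-t\rangle .$$

So (a) holds, whichever minimizer is chosen. Moreover, when $N_n>0$,

$$\Lambda_n=\frac{\mu_n}{N_n}M^{-1}L,\qquad R_n=M^{-1}\Big\{(\hat t-L)+\Big(1-\frac{\mu_n}{N_n}\Big)L\Big\}. \tag{6.2}$$

*Step 2: Estimates at a nonrandom point.* As $f$ is bounded near 0, (3.2) and (6.1) give

$$|EL|=\frac n{\mu_n}\big|E\{Z_1[F(0)-F(b_1)]\}\big|\le K\delta_n^p\le K\lambda_n .$$

Apply Fact 6.2 with $\sigma=1$, first to $W_i=Z_i[\alpha-I(\varepsilon_i\le b_i)]$ and then to $W_i=I(X_i\in C_n)$. This yields a constant $K_1$ such that, outside an event of probability at most $4sn^{-s-3}$,

$$|L|\le K_1\lambda_n\qquad\text{and}\qquad|N_n/\mu_n-1|\le K_1\lambda_n. \tag{6.3}$$

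Now fix a nonrandom $t$ with $|t|\le(K_1+1)\lambda_n$. Then

$$e(t)=G(t)-G(0)-t=\mu_n^{-1}\sum_{i\le n}Z_iJ_i-t,$$

where

$$J_i=I(\varepsilon_i\le b_i+\langle Z_i,t\rangle)-I(\varepsilon_i\le b_i).$$

By (3.2) and (6.1), both $b_i$ and $b_i+\langle Z_i,t\rangle$ lie in $[-K_2\lambda_n,K_2\lambda_n]$, for a constant $K_2$ not depending on $t$. They are functions of $X_i$, which is independent of $\varepsilon_i$. Integrating $f$ between them, we obtain

$$\big|E(J_i\mid X_i)-f(0)\langle Z_i,t\rangle\big|\le\omega(K_2\lambda_n)\,|\langle Z_i,t\rangle|,\qquad E(J_i^2\mid X_i)\le K\lambda_n .$$

The first inequality and (6.1) give $|Ee(t)|\le K\lambda_n\omega(K_2\lambda_n)$. The second gives $nE|Z_1J_1|^2\le K\lambda_n\mu_n$, so Fact 6.2 applies to $W_i=Z_iJ_i$ with $\sigma=\lambda_n^{1/2}$. Consequently there is a constant $K_3\ge1$, not depending on $t$, such that

$$P_\theta\big(|e(t)|>\rho_n\big)\le2s\,n^{-s-3},\qquad\text{where}\quad\rho_n=K_3\lambda_n\big\{\lambda_n^{1/2}+\omega(K_2\lambda_n)\big\}. \tag{6.4}$$

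*Step 3: The lattice.* Let $\Gamma_n$ be the set of points of $n^{-1}\mathbb Z^s$ with norm at most $(K_1+1)\lambda_n$. For large $n$ it has at most $(3n)^s$ elements. Let $\Omega_n$ be the event on which (6.3) holds and $|e(t)|\le\rho_n$ for all $t\in\Gamma_n$. This event does not involve the choice of minimizer, and for large $n$,

$$P_\theta(\Omega_n^c)\le2s\{2+(3n)^s\}\,n^{-s-3}\le n^{-2}.$$

Since $\rho_n\ge\lambda_n^{3/2}\ge n^{-3/4}$ and $\rho_n=o(\lambda_n)$, we also have $\sqrt s/n\le\rho_n\le\lambda_n/4$ for large $n$.

Suppose that $\Omega_n$ occurs and that $|y-L|=3\rho_n$. A point $t$ of $n^{-1}\mathbb Z^s$ nearest to $y$ satisfies $|t-y|\le\rho_n$, and hence

$$|t|\le|L|+4\rho_n\le(K_1+1)\lambda_n .$$

Thus $t\in\Gamma_n$ and $|e(t)|\le\rho_n$. This is (b), and Proposition 6.1 gives $|\hat t-L|<6\rho_n$.

Finally, for large $n$, (6.3) implies that $N_n\ge\mu_n/2>0$ and $|1-\mu_n/N_n|\le2K_1\lambda_n$. By (6.2), on $\Omega_n$ we have

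$$|\Lambda_n|\le K\lambda_n,\qquad|R_n|\le K(\rho_n+\lambda_n^2)\le K\rho_n .$$

As $\omega$ is nondecreasing, the theorem follows on taking $K_0$ large enough. □

PROOF OF THEOREM 3.2. Condition 3.3 gives $\omega(K_0\lambda_n)=O(\lambda_n^\eta)$. Since $\sum n^{-2}<\infty$, Theorem 3.1 and the Borel–Cantelli lemma show that

$$R_n=O\big(\lambda_n^{1+\min(\eta,1/2)}\big)\qquad\text{almost surely}.$$

Substituting $\lambda_n=n^{-p/(2p+d)}\sqrt{\log n}$ gives (i) and (ii). □

## REFERENCES

BAHADUR, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37** 577–580.

BOSE, A. (1998). Bahadur representation of $M_m$ estimates. *Ann. Statist.* **26** 771–777.

CHAUDHURI, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. *Ann. Statist.* **19** 760–777.

GUERRE, E. and SABBAH, C. (2012). Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. *Econometric Theory* **28** 87–129. Corrected version, arXiv:1105.5038.

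HJORT, N. L. and POLLARD, D. (1993). Asymptotics for minimisers of convex processes. Preprint, Univ. Oslo and Yale Univ. arXiv:1107.3806.

HONG, S.-Y. (2003). Bahadur representation and its applications for local polynomial estimates in nonparametric $M$-regression. *J. Nonparametr. Statist.* **15** 237–251.

KOENKER, R. and BASSETT, G. (1978). Regression quantiles. *Econometrica* **46** 33–50.

KONG, E., LINTON, O. and XIA, Y. (2010). Uniform Bahadur representation for local polynomial estimates of $M$-regression and its application to the additive model. *Econometric Theory* **26** 1529–1564.

LEE, S., SONG, K. and WHANG, Y.-J. (2015). Uniform asymptotics for nonparametric quantile regression with an application to testing monotonicity. arXiv:1506.05337.

MINTY, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** 341–346.

NIEMIRO, W. (1992). Asymptotics for $M$-estimators defined by convex minimization. *Ann. Statist.* **20** 1514–1533.

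POLLARD, D. (1984). *Convergence of Stochastic Processes.* Springer, New York.

POLLARD, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7** 186–199.

STONE, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8** 1348–1360.
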